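# How well behaved can an almost isometric spectral embedding be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bo and Meilă gave a lower bound on the reach of a finite dimensional Diffusion Maps (DM) embedding with metric distortion $\epsilon$. We determine how far such a guarantee can be improved as $\epsilon\to0$, if one may select any Laplace eigenfunctions and give them any weights, with full knowledge of the manifold. For every $d\ge3$ we construct a smooth metric on $S^d$, arbitrarily close to the round one, on which every such embedding satisfies

$$\text{reach}\le C\epsilon^{1/2},\qquad m\ge c\,\epsilon^{-d/2},$$

where $m$ is the index of the largest eigenvalue used. Both orders can be attained on every closed manifold, the first by DM itself. Surfaces behave differently. There the worst-case reach of DM has order $\epsilon^{1/4}$, but an explicit change of weights gives reach $\epsilon^{o(1)}$ and $m=\epsilon^{-o(1)}$ on every closed surface. A second family of examples shows that this is also optimal.

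## 1 Introduction

Diffusion Maps [2] represents a manifold by Laplace eigenfunctions with exponential weights. Bérard, Besson and Gallot [3] proved that this representation becomes isometric as the diffusion time $t$ tends to zero. Bates [4] and Portegies [5] bounded the number $m$ of eigenfunctions needed for an embedding and for an $\epsilon$-almost isometric embedding, respectively. Bo and Meilă [1] then studied the image. Under geometric assumptions and a regularity condition, they bounded its reach from below, and used this bound to estimate its tangent spaces.

These guarantees deteriorate as $\epsilon\to0$. For the heat weights the reason is visible in known expansions. The distortion generally has order $t$ [3], while Wang and Zhu [6] showed that the mean curvature of the image has order $t^{-1/2}$. They also showed that $t^{-d/2-\rho}$ eigenfunctions suffice for any $\rho>0$. The estimates of Nicolaescu [7] for compactly supported weights remove the loss $\rho$.

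Once the eigenfunctions are computed, however, it costs little to reweight them or to select among them [8], and the gain can be complete. On the round sphere, $d+1$ suitably scaled eigenfunctions give an exact isometry with reach $1$. Exactly isometric maps by eigenfunctions are studied in [9, 10]. We know of no earlier result that limits, in terms of $\epsilon$, what arbitrary weights can achieve.

This paper finds that limit. Every entry in the following table is attained on every closed smooth manifold, and for each entry we give examples on which it cannot be improved.

| | reach, $d\ge3$ | $m$, $d\ge3$ | reach, $d=2$ | $m$, $d=2$ |
|---|---|---|---|---|
| Diffusion Maps | $\epsilon^{1/2}$ | $(\epsilon^{-1}\log\frac1\epsilon)^{d/2}$ | $\epsilon^{1/4}$ | $\epsilon^{-1/2}\log\frac1\epsilon$ |
| Best eigenfunctions and weights | $\epsilon^{1/2}$ | $\epsilon^{-d/2}$ | $\epsilon^{o(1)}$ | $\epsilon^{-o(1)}$ |

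The main contribution is the second row. For $d\ge3$ it rests on a sphere with two poles $N,S$ and a unit vector $\partial$ at each, such that *every* eigenfunction $e$, with eigenvalue $\lambda>0$, satisfies

$$|\partial e(S)|^2\le\Big(1-\frac c\lambda\Big)|\partial e(N)|^2. \tag{1}$$

Since the inequality always points the same way, no weights can cancel it. An almost isometry must therefore put most of its weight on eigenvalues of order at least $1/\epsilon$, and this forces the image to bend.

Section 2 introduces a class of metrics for which (1) is a statement about one ordinary differential operator. Section 3 constructs the examples. Section 4 converts the imbalance between the poles into bounds on the reach and on $m$. Section 5 proves the main results, Theorems 11–13. Four technical proofs are in the appendix.

## 2 Background, challenges and assumptions

### 2.1 Eigenmaps and the Diffusion Map

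Let $(M,g)$ be a closed connected smooth Riemannian manifold of dimension $d\ge2$, with distance $d_g$. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$, with orthonormal eigenfunctions $e_j$. Constants $c,C>0$ may depend on the manifold, but not on $\epsilon$ or $j$. We use Weyl's law and the standard elliptic estimate in the form

$$c\,j^{2/d}\le\lambda_j\le Cj^{2/d},\qquad \|e_j\|_{C^1}\le C\lambda_j^{C}\qquad(j\ge1). \tag{2}$$

**Definition 1 (Eigenmap).** An *eigenmap* is a map $\Phi=(\Phi_i)$ from $M$ to a Euclidean space such that each coordinate is a nonconstant eigenfunction, of any norm. Eigenvalues may be repeated or skipped. We write $m(\Phi)$ for the least $m$ such that all these eigenvalues are at most $\lambda_m$. The map has *distortion at most* $\epsilon$ if $1-\epsilon\le|d\Phi(v)|\le1+\epsilon$ for all unit vectors $v$.

The Diffusion Map of [1, 5] is the eigenmap

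$$\varphi_{t,m}=\sqrt2\,(4\pi)^{d/4}(2t)^{(d+2)/4}\big(e^{-\lambda_jt}e_j\big)_{j=1}^m .$$

**Definition 2 (Reach).** For an embedding $\Phi$, let $\tau(\Phi)$ be the reach of its image. By Federer [11, Theorem 4.18],

$$\tau(\Phi)=\inf_{x\ne y}\frac{|\Phi(y)-\Phi(x)|^2}{2\operatorname{dist}\big(\Phi(y)-\Phi(x),\,d\Phi(T_xM)\big)}. \tag{3}$$

For an immersion, the *local reach* is $\tau_l(\Phi)=1/\sup|\mathrm{II}(v,v)|$, where $v$ ranges over the unit tangent vectors of the image.

An embedding has $\tau\le\tau_l$ [12]. We prove upper bounds for $\tau_l$ and lower bounds for $\tau$, which is the stronger statement in each case.

We will use two known results.

**Theorem 1 (Heat asymptotics; [13, Theorem 2.30], [3, Theorem 5], [6, Theorem 4]).** *As $s\to0$, uniformly on $M\times M$,*

$$(4\pi s)^{d/2}\sum_{j\ge0}e^{-s\lambda_j}e_j(x)e_j(y)=e^{-d_g(x,y)^2/4s}+o(1).$$

*The tensor $H(s)=\sum_je^{-s\lambda_j}de_j\otimes de_j$ has a complete uniform asymptotic expansion*

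$$2s(4\pi s)^{d/2}H(s)\sim g+sA_1+s^2A_2+\cdots,\qquad A_1=\tfrac13\big(\tfrac12\mathrm{Scal}\,g-\mathrm{Ric}\big).$$

By a *filter* we mean either $F(\lambda)=\lambda^\ell e^{-\lambda}$ with an integer $\ell\ge0$, or a nonzero function $F\ge0$ in $C_c^\infty(0,\infty)$. Put $c_F^{-1}=(2\pi)^{-d}\int_{\mathbb R^d}\xi_1^2F(|\xi|^2)\,d\xi$.

**Theorem 2 ([7, Proposition 2.2]).** *For every filter, uniformly on $M$ as $h\to0$,*

$$c_Fh^{d+2}\sum_jF(h^2\lambda_j)\,de_j\otimes de_j=g+O(h^2),\qquad \sum_jF(h^2\lambda_j)|\nabla^2e_j|^2=O(h^{-d-4}).$$

Both theorems average over many eigenfunctions with slowly varying weights. They say nothing about a general eigenmap, in which a few eigenfunctions might cancel the error made by all the others. To exclude this we need a statement about each eigenfunction separately.

### 2.2 Assumptions

The following assumptions describe our examples. Put $n=d-1$. On $S^d$ we use polar coordinates $(r,\theta)\in(0,\pi)\times S^n$, with the pole $N$ at $r=0$ and the pole $S$ at $r=\pi$. We write $z=\cos r$, and $\theta_1$ for the first coordinate of $\theta\in S^n\subset\mathbb R^d$.

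**Assumption 1 (Polar form).** The metric is $g=dr^2+f(r)^2\gamma(r)$. Here $f=e^{\phi(z)}\sin r$ with $\phi\in C^\infty[-1,1]$ and $\phi(\pm1)=0$. The metrics $\gamma(r)$ on $S^n$ depend smoothly on $r$, all have the round volume form, and are round for $r$ near $0$ and $\pi$.

Such a metric is smooth on all of $S^d$.

**Assumption 2 (A common eigenfunction).** There is a function $\mu(r)$ with $\Delta_{\gamma(r)}\theta_1=-\mu(r)\theta_1$.

By Nash's theorem [14], each example is isometric to a smooth compact submanifold of some $\mathbb R^D$. It therefore satisfies the curvature, reach, volume, smoothness and Christoffel assumptions of [1], with finite constants, for every order of smoothness.

### 2.3 Direct consequences of the assumptions

Let $\nu=(d+1)/2$ and $V_0=\nu(\nu-1)\sin^{-2}r-(\nu-1)^2$. Define the *potential* $W$ of the metric by

$$\frac{(f^{n/2})''}{f^{n/2}}+\frac\mu{f^2}=V_0+W. \tag{4}$$

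Substituting $f=e^\phi\sin r$ gives $W=\mathcal W(\phi)+(\mu-n)/f^2$, where

$$\mathcal W(\phi)=\frac n2\big[(1-z^2)\phi_{zz}-(n+1)z\phi_z\big]+\frac{n^2}4(1-z^2)\phi_z^2+n\,\frac{e^{-2\phi}-1}{1-z^2}. \tag{5}$$

In particular, $W$ is a smooth function of $z\in[-1,1]$. Consider

$$L_W=-(1-z^2)\partial_z^2+(d+2)z\,\partial_z+d+W .$$

This is $-\Delta_{S^{d+2}}+d+W$ acting on zonal functions. Its eigenvalues $\sigma_0<\sigma_1<\cdots$ are simple, and the min-max principle gives

$$|\sigma_j-(j+1)(j+d)|\le\|W\|_\infty. \tag{6}$$

Its eigenfunctions $\psi_j$ are smooth and do not vanish at $\pm1$. Normalize them by $\psi_j(1)=1$ and put

$$u_j(r)=e^{-n\phi/2}\sin r\;\psi_j(\cos r),\qquad \delta_j=1-\psi_j(-1)^2 .$$

We call the $\delta_j$ the *defects* of the metric.

For a function $e$ on $S^d$, let $\Pi e(r)=(n+1)\,\mathbb E[e(r,\theta)\theta_1]$, with $\theta$ uniform on $S^n$. At either pole, let $\partial$ be the unit vector that leaves the pole along the meridian $\theta_1=1$.

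**Lemma 3.** *Each $u_j(r)\theta_1$ is a nonconstant eigenfunction of $-\Delta_g$ with eigenvalue $\sigma_j$. Conversely, let $-\Delta_ge=\lambda e$. If $\lambda=\sigma_j$, then*

$$\Pi e=\partial e(N)\,u_j,\qquad |\partial e(S)|^2=(1-\delta_j)|\partial e(N)|^2.$$

*If $\lambda$ is not one of the $\sigma_j$, then $\Pi e=0$ and $\partial e(N)=\partial e(S)=0$.*

*Proof.* The volume form of $\gamma(r)$ does not depend on $r$. Hence

$$\Delta_g=\partial_r^2+n\frac{f'}f\partial_r+f^{-2}\Delta_{\gamma(r)},$$

and $\Delta_{\gamma(r)}$ is symmetric for the uniform measure. So $u=\Pi e$ solves

$$u''+n\frac{f'}fu'-\frac\mu{f^2}u=-\lambda u,$$

which is also the eigenvalue equation for $u(r)\theta_1$. The substitution $v=f^{n/2}u$ turns it into $-v''+(V_0+W)v=\lambda v$. The further substitution $v=\sin^\nu r\;\psi(\cos r)$ turns it into $L_W\psi=\lambda\psi$. Since $u_j\theta_1$ is smooth at the poles, the first claim follows.

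In normal coordinates at either pole, $\Pi e$ extends to a smooth odd function of the distance to that pole, with derivative $\partial e$ there. Thus $\psi\in C^\infty[-1,1]$, $\psi(1)=\partial e(N)$ and $\psi(-1)=\partial e(S)$. Either $\psi=0$, or $\lambda=\sigma_j$ and $\psi=\psi(1)\psi_j$. ∎

In particular, $\sigma_0>0$.

**Lemma 4.** *For all $j$ and $0\le r\le\pi/2$, we have $|u_j(r)|\le C\sigma_j^{-1/2}$.*

*Proof.* Write $\sigma=\sigma_j$ and regard $\psi=\psi_j$ as a function of $r$. It solves

$$\psi''+(d+1)\cot r\,\psi'+(\sigma-d-W)\psi=0 .$$

On $[0,\pi/2]$ the energy $E_1=\psi'^2+\sigma\psi^2$ satisfies $E_1'\le CE_1$ and $E_1(0)=\sigma$. Hence $|\psi|\le C$ and $|\psi'|\le C\sqrt\sigma$. This proves the claim for $r\le r_0=\min(\sigma^{-1/2},\pi/2)$.

The function $y=\psi\sin r$ solves $y''+n\cot r\,y'+(\sigma-n\sin^{-2}r-W)y=0$. Its energy $E_2=y'^2+\sigma y^2$ satisfies $E_2(r_0)\le C$ and $E_2'\le C\sigma^{-1/2}r^{-2}E_2$. Gronwall's inequality gives $E_2\le C$ on $[r_0,\pi/2]$. ∎

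## 3 Spheres on which every eigenfunction favors one pole

### 3.1 Dimension at least three

We first find potentials whose defects are all positive. We then realize them by metrics.

**Lemma 5.** *Let $W=a(-z+U(z))$, where $U\in C^\infty[-1,1]$ is a fixed even function. For all small $a>0$,*

$$\delta_j\ge\frac{4a}{5(j+\nu)^2}\qquad\text{for every }j\ge0 .$$

*Proof.* Let $P_k$ be the Gegenbauer polynomials of index $\nu$, normalized by $P_k(1)=1$. They satisfy $|P_k|\le1$ on $[-1,1]$, $P_k(-z)=(-1)^kP_k(z)$ and

$$L_0P_k=\big((k+\nu)^2-(\nu-1)^2\big)P_k .$$

A product $P_kP_l$ is a convex combination of the $P_i$ [15, Lecture 5]. So the series $\rho=\sum\rho_kP_k$ with $\|\rho\|=\sum|\rho_k|<\infty$ form a Banach algebra, and this algebra contains $C^\infty[-1,1]$. Put $\omega=\|W\|=O(a)$, and take $a$ so small that $\omega\le1/8$ and $24\omega^2\le a/2$.

Fix $j$ and put $x=j+\nu\ge2$. Define $RP_j=0$ and $RP_k=P_k/((k+\nu)^2-x^2)$ for $k\ne j$, so that $\|R\|\le1/x$. On the unit ball of the subspace $\{\rho_j=0\}$, consider the map

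$$\rho\longmapsto-R\big(W(P_j+\rho)-s(\rho)\rho\big),$$

where $s(\rho)$ is the coefficient of $P_j$ in $W(P_j+\rho)$. We have $|s(\rho)|\le2\omega$. The values of the map have norm at most $4\omega/x\le1/4$, and its Lipschitz constant is at most $4\omega/x$. It therefore has a fixed point $\rho$, with

$$\|\rho\|\le\frac{4\omega}x\le\frac14,\qquad \|\rho+R(WP_j)\|\le\frac{3\omega}{x}\|\rho\|\le\frac{12\omega^2}{x^2}. \tag{7}$$

The fixed point equation says that $\psi=P_j+\rho$ is an eigenfunction of $L_W$ with eigenvalue $(j+1)(j+d)+s(\rho)$. The eigenvalues of $L_0$ are at least $5$ apart, so (6) shows that $\psi$ is a multiple of $\psi_j$.

Now

$$\psi(1)-(-1)^j\psi(-1)=2\sum_{k-j\text{ odd}}\rho_k .$$

By parity, $R(UP_j)$ has no coefficient with $k-j$ odd. The recurrence

$$zP_j=\frac{x+\nu}{2x}P_{j+1}+\frac{x-\nu}{2x}P_{j-1}$$

shows that the coefficients of $aR(zP_j)$ sum to

$$\frac a{2x}\Big(\frac{x+\nu}{2x+1}-\frac{x-\nu}{2x-1}\Big)=\frac{ad}{4x^2-1}.$$

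With (7) and $d\ge3$, this gives

$$\psi(1)-(-1)^j\psi(-1)\ge\frac{2ad}{4x^2-1}-\frac{24\omega^2}{x^2}\ge\frac a{x^2}.$$

Both $\psi(1)$ and $(-1)^j\psi(-1)$ lie in $[3/4,5/4]$. Hence $|\psi_j(-1)|\le1-4a/(5x^2)$, and the claim follows. ∎

To realize such a potential we use $\phi$ near the poles and $\gamma(r)$ in between. The two ingredients are proved in Appendices A.1 and A.2.

**Lemma 6.** *Let $d\ge3$. There is $z_0\in(0,1)$ such that, for all small $a>0$, some $\phi_a\in C^\infty[-1,1]$ satisfies $\phi_a(\pm1)=0$, $\|\phi_a\|_{C^k}\le C_ka$ for every $k$, and*

$$\mathcal W(\phi_a)=-az\qquad\text{for }|z|\ge z_0 .$$

**Lemma 7.** *Let $n\ge2$. There is a smooth family of smooth metrics $\gamma_\beta$ on $S^n$, defined for $\beta$ near $0$, such that $\gamma_0$ is round, every $\gamma_\beta$ has the round volume form, and*

$$\Delta_{\gamma_\beta}\theta_1=-(n+\beta^2)\theta_1 .$$

**Proposition 8.** *Let $d\ge3$. Every $C^\infty$ neighborhood of the round metric on $S^d$ contains a metric that satisfies Assumptions 1 and 2 and has $\delta_j\ge c/\sigma_j$ for all $j$. In particular, (1) holds.*

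*Proof.* The function $E=-az-\mathcal W(\phi_a)$ is supported in $[-z_0,z_0]$ and is $O(a)$ in every $C^k$ norm. Fix $C_0$, independent of $a$, with $|E|\le(C_0-1)a$. Fix an even $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-z_0,z_0]$. Set

$$f=e^{\phi_a}\sin r,\qquad \beta(r)=f\chi\sqrt{C_0a+E},\qquad g_a=dr^2+f^2\gamma_{\beta(r)} .$$

The function $\beta$ is smooth, vanishes in a fixed neighborhood of the poles, and is $O(\sqrt a)$ in every $C^k$ norm. So $g_a$ satisfies both assumptions, with $\mu=n+\beta^2$, and it tends smoothly to the round metric as $a\to0$. Since $\chi^2E=E$, its potential is

$$W=\mathcal W(\phi_a)+\chi^2(C_0a+E)=a(-z+C_0\chi^2).$$

Fix a small $a$, and apply Lemma 5, (6) and Lemma 3. ∎

### 3.2 Surfaces

Proposition 8 is false for $d=2$, as Theorem 13(c) will show. Rapidly decreasing defects, however, can be prescribed freely. We call a sequence *rapidly decreasing* if it is $O(j^{-k})$ for every $k$.

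**Proposition 9.** *For every rapidly decreasing sequence in $(0,1)$, there is a smooth metric of revolution on $S^2$ that satisfies Assumptions 1 and 2, has $\sigma_j=(j+1)(j+2)$, and has this sequence as its defects.*

The proof is in Appendix A.3. It applies the Gelfand–Levitan method for changing norming constants [16, 17], and then recovers a smooth metric from the new potential.

## 4 From the defects to the geometry of the image

Let $g$ satisfy Assumptions 1 and 2. For an eigenmap $\Phi$, let $b_j$ be the sum of $|\partial\Phi_i(N)|^2$ over the coordinates with eigenvalue $\sigma_j$. Then $b_j=0$ whenever $\sigma_j>\lambda_{m(\Phi)}$.

**Proposition 10.** *There is $c_0>0$, depending only on $g$, such that every eigenmap with distortion at most $\epsilon\le c_0$ satisfies*

$$\frac12\le\sum_jb_j\le2,\qquad \sum_jb_j\delta_j\le4\epsilon,\qquad \sum_j\frac{b_j}{\sigma_j}\ge c_0\min\{1,\tau_l(\Phi)\}^2 . \tag{8}$$

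*Proof.* By Lemma 3,

$$|\partial\Phi(N)|^2=\sum b_j,\qquad |\partial\Phi(S)|^2=\sum b_j(1-\delta_j).$$

Both numbers lie between $(1-\epsilon)^2$ and $(1+\epsilon)^2$. This gives the first two claims.

For the third, we estimate $\Pi\Phi(r)$ in two ways, for $r\le1$. Lemmas 3 and 4, applied to each coordinate, give

$$|\Pi\Phi(r)|^2=\sum_jb_ju_j(r)^2\le C\sum_j\frac{b_j}{\sigma_j}. \tag{9}$$

Next let $\theta,\theta'$ be independent and uniform, and put $x=(r,\theta)$, $x'=(r,\theta')$. Since $\mathbb E\theta_1=0$, we have the double centering identity of classical multidimensional scaling:

$$|\Pi\Phi(r)|^2=-\frac{(n+1)^2}2\,\mathbb E\big[\,|\Phi(x)-\Phi(x')|^2\,\theta_1\theta_1'\,\big]. \tag{10}$$

Let $D$ be the distance from $x$ to $x'$ in the metric induced by $\Phi$. Normal coordinates at $N$ give $d_g(x,x')=r|\theta-\theta'|+O(r^2)$. Hence

$$D=r|\theta-\theta'|+O(r\epsilon+r^2),\qquad D\le4r .$$

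A geodesic of the induced metric is mapped to a curve of curvature at most $1/\tau_l$. By Taylor's formula,

$$D-\frac{D^2}{2\tau_l}\le|\Phi(x)-\Phi(x')|\le D .$$

It follows that $|\Phi(x)-\Phi(x')|^2=r^2\big(|\theta-\theta'|^2+O(\epsilon+r+r/\tau_l)\big)$. Since $\mathbb E[|\theta-\theta'|^2\theta_1\theta_1']=-2/(n+1)^2$, identity (10) becomes

$$|\Pi\Phi(r)|^2=r^2\big(1+O(\epsilon+r+r/\tau_l)\big),$$

with a constant that depends only on $g$. Take $r=c_1\min\{1,\tau_l\}$. If $c_1$ and $c_0$ are small, the right side is at least $r^2/2$. Comparing with (9) finishes the proof. ∎

## 5 Bounding the reach and the embedding dimension

### 5.1 Limits for arbitrary weights

**Theorem 11 (Dimension at least three).** *Let $d\ge3$. Every $C^\infty$ neighborhood of the round metric on $S^d$ contains a metric $g$ with the following property. There are $c,C>0$ such that every eigenmap $\Phi$ with distortion at most $\epsilon\le c$ satisfies*

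$$\tau_l(\Phi)\le C\epsilon^{1/2},\qquad m(\Phi)\ge c\,\epsilon^{-d/2}.$$

*Moreover, no finite or infinite sequence of eigenfunctions satisfies $\sum_id\Phi_i\otimes d\Phi_i=g$ pointwise.*

*Proof.* Take the metric of Proposition 8. Since $\delta_j\ge c/\sigma_j$, (8) gives

$$\sum_j\frac{b_j}{\sigma_j}\le C\epsilon. \tag{11}$$

The left side is at least $c_0\min\{1,\tau_l\}^2$, which gives the first bound when $\epsilon$ is small. It is also at least $1/(2\lambda_{m(\Phi)})$, which gives the second bound by (2). Finally, summing (1) over an exactly isometric sequence would give $1<1$. ∎

**Theorem 12 (Surfaces).** *Let $\eta:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\eta(s)=O(s^k)$ as $s\to0$ for every $k$. There are a smooth metric of revolution on $S^2$ and $\epsilon_0>0$ such that every eigenmap with distortion at most $\epsilon\le\epsilon_0$ satisfies*

$$\epsilon\ge\eta\big(\tau_l(\Phi)\big),\qquad \epsilon\ge\eta\big(1/m(\Phi)\big).$$

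For example, $\eta(s)=e^{-1/s}$ gives a surface on which $\tau_l\le1/\log(1/\epsilon)$ for every choice of weights.

*Proof.* Apply Proposition 9 to

$$\delta_j=\min\Big\{\tfrac12,\ \sup_{i\ge\max(j,1)}i^3\eta(i^{-1/2})\Big\}.$$

This sequence is nonincreasing and rapidly decreasing, and $\delta_j\ge j^3\eta(j^{-1/2})$ for large $j$. Splitting the last sum in (8) at any $J\ge1$ gives

$$c_0\min\{1,\tau_l\}^2\le\frac{4\epsilon}{\delta_J}+\frac2{J^2}.$$

In particular, $\tau_l\to0$ as $\epsilon\to0$, uniformly in $\Phi$. Choose $J=\lceil2/(\sqrt{c_0}\,\tau_l)\rceil$, so that $c_0\tau_l^2\ge4/J^2$. For small $\tau_l$ we obtain

$$\epsilon\ge\frac{\delta_J}{2J^2}\ge\frac J2\,\eta(J^{-1/2})\ge\eta(\tau_l).$$

Put $m=m(\Phi)$. The $\sigma_j$ are distinct positive eigenvalues of $-\Delta_g$, so $\sigma_j>\lambda_m$, and hence $b_j=0$, for $j\ge m$. By (8), $8\epsilon\ge\delta_m\ge\delta_{m^2}$. Thus $m\to\infty$ as $\epsilon\to0$, and for large $m$ we get $8\epsilon\ge m^6\eta(1/m)\ge8\eta(1/m)$. ∎

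### 5.2 Embeddings that attain the limits

For a filter $F$ and a constant $A$, define the eigenmap

$$\Phi_{F,h}=\Big(\sqrt{c_Fh^{d+2}F(h^2\lambda_j)}\;e_j\Big)_{0<\lambda_j\le Ah^{-2}\log(1/h)},$$

omitting zero coordinates. For $F(\lambda)=e^{-\lambda}$ and $h^2=2t$ this is a Diffusion Map. For $d=2$ and $F(\lambda)=\lambda^\ell e^{-\lambda}$ its coordinates are

$$\sqrt{\frac{8\pi}{(\ell+1)!}}\;(2t)^{1+\ell/2}\,\lambda_j^{\ell/2}e^{-\lambda_jt}e_j . \tag{12}$$

**Theorem 13.** *Let $M$ be any closed connected smooth manifold. For all small $\epsilon$, each of the following families contains an embedding with distortion at most $\epsilon$ and the stated bounds. The constants depend on $M$ and on the filter.*

*(a) Diffusion Maps: $\tau\ge c\epsilon^{1/2}$ and $m\le C(\epsilon^{-1}\log\frac1\epsilon)^{d/2}$.*

*(b) The maps $\Phi_{F,h}$ with $F$ compactly supported: $\tau\ge c\epsilon^{1/2}$ and $m\le C\epsilon^{-d/2}$.*

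*(c) If $d=2$, the maps (12), for any fixed $\ell\ge0$:*

$$\tau\ge c\,\epsilon^{1/(2\ell+4)},\qquad m\le C\epsilon^{-1/(\ell+2)}\log\tfrac1\epsilon .$$

The distortion estimates behind (a) and (b) are those of [3, 7]. We include these parts to show that Theorem 11 is sharp.

*Proof.* By (2), the eigenfunctions omitted from $\Phi_{F,h}$ satisfy

$$\sum_{\lambda_j>Ah^{-2}\log(1/h)}F(h^2\lambda_j)\|e_j\|_{C^1}^2=O(h^{A/2-C}), \tag{13}$$

with $C$ independent of $A$. We fix $A$ so large that this is smaller than all the errors below. Appendix A.4 shows that $\Phi_{F,h}$ is then an embedding with $\tau\ge ch$, for small $h$. Weyl's law gives $m\le C(h^{-2}\log\frac1h)^{d/2}$, and $m\le Ch^{-d}$ if $F$ has compact support. By Theorem 2 the distortion is $O(h^2)$. Choosing $h^2=c\epsilon$ proves (a) and (b).

On a surface $\mathrm{Ric}=\frac12\mathrm{Scal}\,g$, so $A_1=0$, and Theorem 1 reads

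$$8\pi H(s)\sim s^{-2}g+A_2+sA_3+\cdots .$$

This expansion may be differentiated in $s$. Indeed, by (2) each derivative of $H$ grows at most polynomially as $s\to0$. A remainder $R=O(s^K)$ therefore has $R''=O(s^{-C})$, with $C$ independent of $K$. A difference quotient with step $s^{K/2}$ gives $R'=O(s^{K/2-C})$, and the argument can be repeated.

Only the first term of the expansion is singular. Differentiation makes it more singular and leaves the other terms bounded:

$$8\pi\sum_j\lambda_j^\ell e^{-s\lambda_j}de_j\otimes de_j=8\pi(-\partial_s)^\ell H(s)=(\ell+1)!\,s^{-\ell-2}g+O(1).$$

With $s=h^2=2t$, the map (12) thus has distortion $O(h^{2\ell+4})$. Choosing $h^{2\ell+4}=c\epsilon$ proves (c). ∎

So on every surface the distortion can be made to decay faster than every power of the reach, and faster than every power of $1/m$. By Theorem 12, no particular rate of this kind holds on all surfaces.

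### 5.3 The Diffusion Map itself

The same examples show that Theorem 13(a), and Theorem 13(c) with $\ell=0$, are sharp for DM.

**Corollary 14.** *Put $p=1$ for the manifolds of Theorem 11 and $p=2$ for those of Theorem 12. If $\varphi_{t,m}$ has distortion at most $\epsilon$, and $\epsilon$ is small, then*

$$t\le C\epsilon^{1/p},\qquad \tau_l\le C\epsilon^{1/(2p)},\qquad m\ge c\big(\epsilon^{-1/p}\log\tfrac1\epsilon\big)^{d/2}.$$

*Proof.* The induced metric is at most $Ct^{d/2+1}H(2t)$, which tends to $0$ as $t\to\infty$. So $t\le C$.

If $d\ge3$, the inequality $\lambda e^{-2t\lambda}\le t^{-1}e^{-t\lambda}$ and Theorem 1 give $\sum b_j\sigma_j\le C/t$. By Cauchy–Schwarz and (11),

$$\tfrac14\le\Big(\sum b_j\Big)^2\le C\epsilon/t .$$

If $d=2$, then $m\to\infty$ as $\epsilon\to0$, so $\varphi_{t,m}$ contains a basis of the eigenspace of $\sigma_0=2$. By Lemma 3, $b_0=ct^2e^{-4t}$ with $c>0$, and $b_0\delta_0\le4\epsilon$. This proves the bound on $t$ in both cases.

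By Theorem 1 the image lies in a ball of radius $C\sqrt t$ about the origin. At a point farthest from the origin, $|\mathrm{II}(v,v)|\ge c/\sqrt t$. This proves the bound on $\tau_l$.

The metric induced by the untruncated map is $g+O(t^p)=g+O(\epsilon)$. Subtract the metric induced by $\varphi_{t,m}$, take the trace and integrate:

$$t^{d/2+1}\sum_{j>m}\lambda_je^{-2t\lambda_j}\le C\epsilon .$$

Let $m'=\max(m,\lceil t^{-d/2}\rceil)$. By (2), the terms with $m'<j\le2m'$ contribute at least $c\exp(-Ctm'^{\,2/d})$. Hence $tm'^{\,2/d}\ge c\log(1/\epsilon)$. For small $\epsilon$ this forces $m'=m$, and the last bound follows. ∎

### 5.4 Remarks and related results

**Remark 1 (The Einstein tensor is not the obstruction).** The term $A_1$ in Theorem 1 does not by itself imply Theorem 11. If $\Sigma$ is a closed surface that is not flat, then $A_1$ is not a multiple of the metric on $\Sigma\times S^1$. Yet the product of (12) with the standard circle is an eigenmap with distortion at most $\epsilon$ and reach at least $c\epsilon^{1/(2\ell+4)}$.

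**Remark 2 (Mixing nearby eigenvalues does not help).** Proposition 10 uses only that each $\Pi\Phi_i$ is a multiple of a single $u_j$. For the metric of Theorem 11, (6) and $\|W\|_\infty\le1/8$ give $\sqrt{\sigma_{j+1}}-\sqrt{\sigma_j}>0.9$. The theorem therefore remains true if each coordinate is any linear combination of eigenfunctions whose frequencies $\sqrt\lambda$ lie in an interval of length $0.9$.

**Remark 3 (Embeddings that escape the bound).** Unrestricted linear combinations of eigenfunctions, as studied by Potash [18], are not subject to Theorem 11. Truncating the eigenfunction expansion of a Nash embedding gives distortion $O(m^{-k})$ for every $k$, with reach bounded below. Wang and Zhu [6] obtain distortion $O(t^k)$ in every dimension by using the eigenfunctions of a modified metric. Theorem 11 shows that for $d\ge3$ no choice of weights can replace such a modification in general. Theorem 13(c) shows that for $d=2$ a choice of weights can.

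## 6 Conclusion

In dimension at least three, the reach of an $\epsilon$-almost isometric embedding by Laplace eigenfunctions has worst-case order $\epsilon^{1/2}$, and the number of leading eigenpairs that it requires has worst-case order $\epsilon^{-d/2}$. Neither additional smoothness nor closeness to the round sphere improves these exponents, and DM already has the optimal reach. On surfaces DM is not optimal, and the weights (12) make both exponents arbitrarily small.

Two questions remain open. Our examples are special, and we do not know whether Theorem 11 holds for generic metrics. Also, $m(\Phi)$ measures how far into the spectrum one must go. For DM this is the embedding dimension, but a sparse selection of high eigenfunctions might need fewer coordinates.

## A Appendix

### A.1 The metric near the poles: proof of Lemma 6

Put $\zeta=1-z$ and fix $\varrho=1/(2d+6)$. Let $\mathcal Y$ be the Banach algebra of real power series $\sum_{k\ge0}c_k\zeta^k$ with norm $\sum|c_k|\varrho^k$. Let $\mathcal X$ be the space of series $\sum_{k\ge1}c_k\zeta^k$ with norm $\sum k^2|c_k|\varrho^{k-1}$.

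The maps sending $\phi$ to $\phi/\zeta$, $\phi_\zeta$ and $\zeta\phi_{\zeta\zeta}$ have norm at most $1$ from $\mathcal X$ to $\mathcal Y$. We have $1-z^2=\zeta(2-\zeta)$, and $(e^{-2\phi}-1)/\phi$ is an entire function of $\phi$. So (5) defines a smooth map $\mathcal W:\mathcal X\to\mathcal Y$ with $\mathcal W(0)=0$. Its derivative satisfies

$$\frac2n\,D\mathcal W(0)\phi=(2-\zeta)\zeta\phi_{\zeta\zeta}+d\,(1-\zeta)\phi_\zeta-\frac4{2-\zeta}\,\frac\phi\zeta .$$

This operator differs from $T\phi=2\zeta\phi_{\zeta\zeta}+d\,\phi_\zeta-2\phi/\zeta$ by an operator of norm at most $(d+3)\varrho=1/2$. Now

$$T\zeta^k=\big(2k^2+(d-2)k-2\big)\zeta^{k-1},$$

and the coefficient is at least $k^2$ for all $k\ge1$, because $d\ge3$. So $T$ is invertible with $\|T^{-1}\|\le1$, and $D\mathcal W(0)$ is invertible.

By the inverse function theorem, for small $|a|$ there is $\phi^a\in\mathcal X$, of norm $O(|a|)$, with $\mathcal W(\phi^a)=-az$. Cauchy's estimates bound each of its derivatives by $O(|a|)$ on $0\le\zeta\le\varrho/2$. Since $\mathcal W$ commutes with $z\mapsto-z$, the function $\phi^{-a}(-z)$ solves the same equation near $z=-1$. Multiply the two local solutions by fixed cutoff functions with disjoint supports, and add them. ∎

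### A.2 The angular metrics: proof of Lemma 7

We first solve the problem near the critical points of $\theta_1$, and then extend the solution.

*Step 1: near $\theta_1=1$, for $n=2$.* Use Lambert's equal-area coordinates $y\in\mathbb R^2$, in which $\theta_1=1-|y|^2/2$ and the round area form is $dy$. A metric with this area form is described by its inverse matrix $A(y)$, which is symmetric and positive with determinant $1$. Its Laplacian satisfies $\Delta\theta_1=-\operatorname{div}(Ay)$.

Define $s$ by $\beta=2\sinh(s/2)$, so that $2+\beta^2=2\cosh s$. Let $D=\operatorname{diag}(e^s,e^{-s})$ and $\xi(y)=(\xi_1y_1,\xi_2y_2)$, where the constants $\xi_1,\xi_2$ solve

$$3\xi_1+\xi_2=-e^{-s}\cosh s,\qquad \xi_1+3\xi_2=-e^s\cosh s .$$

For small $y$ and $s$, set

$$A=\frac{(I+\xi y^T)\,D\,(I+y\xi^T)}{1+\xi\cdot y}.$$

Then $\det A=1$ and $Ay=Dy+(y^TDy)\xi$. Therefore

$$\operatorname{div}(Ay)=2\cosh s+e^s(3\xi_1+\xi_2)y_1^2+e^{-s}(\xi_1+3\xi_2)y_2^2=(2+\beta^2)\theta_1 .$$

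At $\beta=0$ we have $\xi=-y/4$. Then $A$ has radial eigenvalue $1-|y|^2/4$ and the reciprocal tangential eigenvalue, so it describes the round metric. Call these local metrics $\gamma^{(2)}_\beta$.

*Step 2: near $\theta_1=1$, for $n\ge3$.* Write $\theta=(\rho\,\vartheta,x)$ with $\vartheta\in S^2$, $x\in\mathbb R^{n-2}$ and $\rho=\sqrt{1-|x|^2}$. The round metric is $|dx|^2+d\rho^2+\rho^2\gamma_0^{(2)}$. Replace $\gamma^{(2)}_0$ by $\gamma^{(2)}_{\beta\rho}$. The volume form does not change, and the Laplacian changes only in its term $\rho^{-2}\Delta_{\gamma^{(2)}}$. Since $\theta_1=\rho\,\vartheta_1$,

$$\Delta\theta_1=-n\theta_1-\rho^{-2}(\beta\rho)^2\theta_1=-(n+\beta^2)\theta_1 .$$

*Step 3: extension.* In this step, gradients, divergences and transposes refer to the round metric. Put $Z=\nabla\theta_1$, so that $\operatorname{div}Z=-n\theta_1$. We need a field $A$ of positive symmetric endomorphisms with

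$$\det A=1,\qquad \operatorname{div}(AZ)=-(n+\beta^2)\theta_1 .$$

Steps 1 and 2, and their reflection under $\theta_1\mapsto-\theta_1$, give such a field $A^{\rm loc}$ on two fixed small caps around the zeros of $Z$. Let $\chi$ be a cutoff function supported in the caps and equal to $1$ near their centers.

The field $A^{\rm loc}Z-(1+\beta^2/n)Z$ is divergence free on the caps, so it corresponds to a closed $(n-1)$-form. The Poincaré homotopy operator writes this form as $d\alpha_\beta$, with $\alpha_\beta$ smooth in $\beta$ and $\alpha_0=0$. Let $Y$ be the divergence free field corresponding to $d(\chi\alpha_\beta)$, and put

$$X=(1+\beta^2/n)Z+Y .$$

Then $\operatorname{div}X=-(n+\beta^2)\theta_1$ everywhere, and $X=A^{\rm loc}Z$ near the zeros of $Z$.

Put $B_1=I+\chi(A^{\rm loc}-I)$ and $E=X-B_1Z$. The field $E$ vanishes near the zeros of $Z$, so

$$B_2=B_1+\frac{EZ^T+ZE^T}{|Z|^2}-\frac{(E\cdot Z)\,ZZ^T}{|Z|^4}$$

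is smooth and symmetric. It satisfies $B_2Z=X$. It equals $I$ at $\beta=0$, so it is positive for small $\beta$. Where $Z\ne0$, put

$$Q=\frac{XX^T}{X\cdot Z},\qquad A=Q+(\det B_2)^{-1/(n-1)}(B_2-Q).$$

Then $AZ=X$. The map $B_2^{-1}A$ fixes $Z$ and multiplies $X^\perp$ by $(\det B_2)^{-1/(n-1)}$, so $\det A=1$. Near the zeros of $Z$ we have $A=B_2=A^{\rm loc}$. Hence $A$ is smooth in $(\theta,\beta)$ on the whole sphere. It equals $I$ at $\beta=0$, and is positive for small $\beta$. ∎

### A.3 Prescribing the defects on $S^2$: proof of Proposition 9

Here $V_0=\frac34\sin^{-2}r-\frac14$. Let $\hat P_j$ be the orthonormal polynomials for the weight $1-z^2$ on $[-1,1]$. The functions $v_j=\sin^{3/2}r\,\hat P_j(z)$ are orthonormal in $L^2(0,\pi)$, and

$$-v_j''+V_0v_j=(j+1)(j+2)v_j .$$

Given the sequence $\delta_j$, define $\alpha_j>0$ by $(1+\alpha_j)^{-2}=1-\delta_j$. The $\alpha_j$ are rapidly decreasing.

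*Step 1: the potential.* Let $\mathbf v=(\sqrt{\alpha_j}\,v_j)_{j\ge0}$ and $\Sigma=\operatorname{diag}((j+1)(j+2))$. Every $C^k$ norm of $\hat P_j$ grows polynomially in $j$. So $\mathbf v/\sin^{3/2}r$ is a smooth $\ell^2$-valued function of $z$, and it and all its derivatives have rapidly decreasing entries. Define

$$B(r)=I+\int_0^r\mathbf v\mathbf v^T,\qquad \mathbf w=B^{-1}\mathbf v,\qquad q=\mathbf v\cdot\mathbf w,\qquad W=-2q' .$$

The operator $B\ge I$ is a smooth function of $z$, with $B(0)=I$ and $B(\pi)=I+\operatorname{diag}(\alpha_j)$. The function $q$ is $\sin^3r$ times a smooth function of $z$. So $W$ is smooth in $z$ and vanishes at $z=\pm1$.

The vector $\mathbf w=\mathbf v-(B-I)\mathbf w$ has rapidly decreasing entries, so $\Sigma$ can be applied to it. Differentiating $B\mathbf w=\mathbf v$ twice gives

$$B\mathbf w''=\mathbf v''-q'\mathbf v-q\mathbf v'-(\mathbf v\cdot\mathbf w')\mathbf v .$$

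The Wronskian identity $\Sigma B-B\Sigma=\mathbf v\mathbf v'^T-\mathbf v'\mathbf v^T$ gives

$$B\Sigma\mathbf w=\Sigma\mathbf v-(\mathbf v'\cdot\mathbf w)\mathbf v+q\mathbf v' .$$

Adding the two, we get $B(\mathbf w''+\Sigma\mathbf w)=(V_0-2q')\mathbf v$. That is,

$$-\mathbf w''+(V_0+W)\mathbf w=\Sigma\mathbf w .$$

Thus $\mathbf w_j/\sin^{3/2}r$ is an eigenfunction of $L_W$ with eigenvalue $(j+1)(j+2)$. Its values at $z=1$ and $z=-1$ are $\sqrt{\alpha_j}\hat P_j(1)$ and $\sqrt{\alpha_j}\hat P_j(-1)/(1+\alpha_j)$, so its defect is $\delta_j$.

There are no other eigenvalues. To see this, replace $\alpha_j$ by $s\alpha_j$ with $0\le s\le1$. The ordered eigenvalues are simple and continuous in $s$, and $(j+1)(j+2)$ is always one of them. Its index is therefore constant, and it equals $j$ at $s=0$.

*Step 2: the metric.* The ground state of $-\Delta_{S^4}+2+W$ is zonal, so this operator has lowest eigenvalue $2>0$. Its Green function $G$ is therefore positive. Let $y_+$ and $y_-$ be $\sin^{3/2}r$ times $G$, with the singularity of $G$ at $r=\pi$ and at $r=0$ respectively.

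Both functions are positive solutions of $y''=(V_0+W)y$ on $(0,\pi)$, and $y_+/y_-$ goes from $0$ to $\infty$. Rescale them so that $y_+'y_--y_+y_-'=2$, and put $f=y_+y_-$. The Ermakov–Pinney identity [19] gives

$$\frac{(\sqrt f)''}{\sqrt f}=V_0+W-\frac14\Big(\frac{y_+'}{y_+}-\frac{y_-'}{y_-}\Big)^2=V_0+W-\frac1{f^2}.$$

This is (4) for the metric $dr^2+f^2d\theta^2$, for which $\mu=1$.

It remains to check smoothness at the poles. Near $r=0$ we have $y_+=r^{3/2}k(\varrho)$, where $\varrho=r^2$, $k$ is smooth and $k(0)>0$. Since $W(1)=0$, we have $V_0+W=\frac34r^{-2}+O(r^2)$. The coefficient of $r^{3/2}$ in the equation for $y_+$ then gives $k'(0)=0$. Hence

$$\frac d{d\varrho}\,\frac{y_-}{y_+}=-\frac1{\varrho^2k(\varrho)^2}=-\frac1{k(0)^2\varrho^2}+(\text{smooth in }\varrho),$$

and no logarithm appears on integration. It follows that $f/r=\varrho\,k(\varrho)^2\,y_-/y_+$ is a smooth function of $r^2$, equal to $1$ at $0$. The same argument applies at $r=\pi$. So $\phi=\log(f/\sin r)$ is as required in Assumption 1. ∎

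### A.4 The reach of $\Phi_{F,h}$

Let $k_F(\varrho)=(2\pi)^{-d}\int_{\mathbb R^d}F(|\xi|^2)\cos(\varrho\xi_1)\,d\xi$. We claim that, uniformly on $M\times M$,

$$h^d\sum_{j\ge0}F(h^2\lambda_j)e_j(x)e_j(y)=k_F\big(d_g(x,y)/h\big)+o(1). \tag{14}$$

For $F(\lambda)=e^{-s\lambda}$ this is Theorem 1. The general case follows by Karamata's approximation argument. The function $e^{\lambda/2}F(\lambda)$ vanishes at infinity. So for every $\delta>0$, Weierstrass's theorem gives a finite combination $F_1$ of decaying exponentials with $|F-F_1|\le\delta e^{-\lambda/2}$. By Cauchy–Schwarz and Theorem 1, replacing $F$ by $F_1$ changes each side of (14) by at most $C\delta$.

Write $\Phi=\Phi_{F,h}$. By Theorem 2 and (13), for small $h$ the distortion is at most $1/4$, and $|\nabla^2\Phi|\le C_2/h$. Let $y=\exp_xv$ with $|v|=d_g(x,y)>0$. Then

$$|\Phi(y)-\Phi(x)-d\Phi(v)|\le\frac{C_2|v|^2}{2h}.$$

If $|v|\le h/(2C_2)$, this gives $|\Phi(y)-\Phi(x)|\ge|v|/2$. The quotient in (3) is then at least $h/(4C_2)$.

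If $|v|\ge h/(2C_2)$, then (13) and (14) give

$$|\Phi(y)-\Phi(x)|^2=2c_Fh^2\big(k_F(0)-k_F(|v|/h)+o(1)\big)\ge ch^2 .$$

Here we used that $k_F$ is continuous, tends to $0$ at infinity, and is smaller than $k_F(0)$ away from $0$. The quotient in (3) is at least $|\Phi(y)-\Phi(x)|/2\ge ch$.

Hence $\Phi$ is an injective immersion, and $\tau(\Phi)\ge ch$. ∎
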